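# Weighted Kernel Herding Keeps Its Weights Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted kernel herding (WKH) fits its quadrature weights without constraints, and its convergence theory covers only integrands in the reproducing kernel Hilbert space. We ask whether its output approximates the target as a measure. For every Matérn kernel on $\mathbb R^d$, we prove that the sum of the absolute weights is bounded uniformly over all targets and all iterations. For rough Sobolev kernels the same holds on any candidate set that carries the target. On convex bodies it holds for all Sobolev kernels up to a logarithm. Consequently, one run of WKH attains the optimal rate on a whole scale of Hölder classes, and finitely atomic targets give geometric convergence for every Hölder integrand. Sequential Bayesian quadrature has no comparable stability guarantee.

## 1 Introduction

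A sampling algorithm replaces a probability measure $\pi$ on $\mathbb R^d$ by a weighted point set $\pi_n=\sum_{i=1}^n w_i\delta_{x_i}$, and estimates $\pi(f)=\int f\,d\pi$ by $\pi_n(f)$. Monte Carlo and kernel herding (Chen et al., 2010) use equal weights. *Weighted kernel herding* (WKH) and *sequential Bayesian quadrature* (SBQ) instead refit all weights after each new point, so as to minimize the maximum mean discrepancy (MMD). The refitted weights can be negative and need not sum to one (Huszár and Duvenaud, 2012).

Khanna, Hodgkinson and Mahoney (2019) study these unconstrained algorithms. Under a restricted strong convexity assumption, they obtain geometric decay of the MMD for finitely atomic targets. Their analysis assumes that $f$ belongs to the reproducing kernel Hilbert space (RKHS). However, the points are chosen without reference to $f$, and the smoothness of $f$ is seldom known. Does the same point set work for integrands outside the RKHS?

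The answer depends on
$$\Lambda_n=\sum_{i=1}^n|w_i| .$$
This is the factor by which the rule can amplify errors in the values of $f$. By the uniform boundedness principle, $\sup_n\Lambda_n<\infty$ is also necessary for convergence on all bounded continuous functions. A small MMD does not control $\Lambda_n$, since large weights of opposite sign at nearby points are almost invisible to the kernel.

We show that the selection rule of WKH controls $\Lambda_n$ by itself: it places points close together only when the error is already small enough to compensate.

### 1.1 Contributions

- A *stability theorem*: $\Lambda_n$ is bounded at every iteration, with no density, separation or eigenvalue assumption (Theorem 1).
- *Optimal rates outside the RKHS*, governed by the smoothness of the integrand and the dimension of the target (Theorem 2).
- *Geometric convergence under realizability* for all Hölder integrands, uniformly in the positions and masses of the atoms (Theorem 3).
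- *Limits of stability*: for general kernels the worst case of $\Lambda_n$ has order $2^n$, and two closely related selection rules produce arbitrarily large weights within three steps (Theorem 4).

### 1.2 Notation

The RKHS of $k$ has inner product $\langle\cdot,\cdot\rangle_k$ and norm $\|\cdot\|_k$. We write $B(x,R)$ for an open ball and $A^t$ for the closed $t$-neighborhood of $A$. The number of balls of radius $\epsilon$ needed to cover $A$ is $\mathcal N(A,\epsilon)$. The Hölder space of order $\beta>0$ on $\mathbb R^d$ is $C^\beta$. Positive constants $c,C$ may change from line to line, and $x\lesssim y$ means $x\le Cy$.

## 2 Background

**Residuals.** Let $\mu_\pi=\int k(\cdot,x)\,d\pi(x)$. Given nodes $x_1,\dots,x_n$, the optimal weights minimize the norm of
$$u_n=\mu_\pi-\sum_{i=1}^n w_ik(\cdot,x_i).$$
They depend on $n$, which we suppress. The squared MMD is $g_n=\|u_n\|_k^2$. By orthogonality, $u_n$ vanishes at the nodes, and
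$$\langle u_n,f\rangle_k=\pi(f)-\pi_n(f),\qquad g_n=\pi(u_n).\tag{1}$$
Let $P_n(x)$ be the largest value at $x$ of a function in the unit ball of the RKHS that vanishes at the nodes. Adding a node gives
$$g_{n+1}=g_n-u_n(x_{n+1})^2/P_n(x_{n+1})^2.\tag{2}$$

**Weighted kernel herding.** Fix a closed candidate set $\mathcal X\subset\mathbb R^d$ and a tolerance $\gamma\in(0,1]$. Starting from $u_0=\mu_\pi$, WKH chooses any $x_{n+1}\in\mathcal X$ with
$$|u_n(x_{n+1})|\ge\gamma\sup_{\mathcal X}|u_n|,\tag{3}$$
and refits the weights. It stops if $u_n=0$. This algorithm is also known as $f$-greedy interpolation, and as orthogonal matching pursuit over kernel translates.

Herding is often written without the absolute values in (3). We call that version the *signed rule*. SBQ replaces $|u_n|$ in (3) by $|u_n|/P_n$, taken off the existing nodes.

**Matérn kernels.** The Matérn kernel of order $\nu>0$ is $k(x,y)=\Phi(|x-y|)$, where $\Phi(t)=2^{1-\nu}\Gamma(\nu)^{-1}t^\nu K_\nu(t)$. With $s=\nu+d/2$, its norm is
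$$\|f\|_k^2=c_{\nu,d}\int(1+|\xi|^2)^s|\hat f(\xi)|^2\,d\xi .$$
Other length scales reduce to this one by dilation.

## 3 Related Works

Siegel and Xu (2022) and Li and Siegel (2024) bound the error of orthogonal matching pursuit by entropy numbers. Santin et al. (2023) apply this approach to kernel interpolation. Karvonen and Santin (2026) obtain the MMD rate $n^{-s/d}$ for WKH with Sobolev kernels, and for SBQ on doubling targets. These results concern functions in the RKHS. Inequality (6) below is the recursion behind this line of work, which goes back to DeVore and Temlyakov (1996).

Siegel and Xu also observe that the coefficients are not bounded in $\ell^1$ for general dictionaries. They ask whether some greedy algorithm attains the entropy rate with bounded coefficients. In cases (a) and (b) of Theorem 1, the unmodified algorithm already has bounded coefficients.

Kanagawa et al. (2020) prove rates for misspecified integrands, assuming a bound on $\Lambda_n$ or on the separation of the nodes. Our passage from stability to rates adapts their splitting into low and high frequencies. Karvonen et al. (2019) bound $\Lambda_n$ through the fill distance and separation radius, which suits quasi-uniform nodes. The nodes of WKH follow the target and can be very far from quasi-uniform.

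Stability can also be imposed, by constraining the weights (Bach et al., 2012; Hayakawa, 2026) or by restricting the selection (Wenzel et al., 2021). For atomic targets, Elvira et al. (2021) prove exact recovery with certain nondifferentiable kernels, including the Laplace kernel on the line. We know of no earlier uniform bound on the weights of unconstrained WKH across the Matérn family.

## 4 Stability and Convergence Results

We use two assumptions.

**Assumption 1 (Sobolev kernel).** The RKHS of $k$ is $H^s(\mathbb R^d)$ with an equivalent norm, where $s=\nu+d/2$ and $\nu>0$.

**Assumption 2 (Coverage).** The target $\pi$ is a signed measure with $|\pi|(\mathcal X)=|\pi|(\mathbb R^d)=1$.

Assumption 1 includes the Matérn and Wendland kernels. Assumption 2 includes every probability measure on $\mathcal X$. With (1), it gives $\sup_{\mathcal X}|u_n|\ge g_n$.

**Theorem 1 (Stability).** *Under Assumptions 1 and 2, every run of WKH satisfies the following at every iteration $n$.*

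*(a) If $\nu<1$, then $\Lambda_n\le C$ for every candidate set $\mathcal X$. When $\pi\ge0$, this also holds for the signed rule.*

*(b) If $k$ is a Matérn kernel of any order and $\mathcal X=\mathbb R^d$, then $\Lambda_n\le C$. More precisely, for every $A\subset\mathbb R^d$,*
$$\sum_{x_i\in A}|w_i|\le C\,|\pi|(A^{C})^{1/2}.$$

*(c) If $\mathcal X$ is compact and convex with nonempty interior, then $\Lambda_n\le C\log(2n)$ for every $\nu>0$.*

*The constant depends only on $k$ and $\gamma$, and in (c) also on $\mathcal X$.*

Below we put $\ell_n=1$ in cases (a) and (b), and $\ell_n=\log(2n)$ in case (c).

*Proof Outline.* Measure the crowding of the nodes by
$$\rho_i=\min\Big\{1,\ \min_{j<i}|x_i-x_j|\Big\},\qquad D_n=\sum_{i=1}^n\rho_i^{-2\nu},\tag{4}$$
with $\rho_1=1$. Testing the rule on bump functions gives $\Lambda_n\le1+C\sqrt{g_nD_n}$ for any nodes. The main work is to show that greedy nodes satisfy
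$$g_nD_n\le C\ell_n^2.\tag{5}$$
For $\nu<1$, a close pair of nodes forces a large decrease of the error. For smoother kernels it need not, because the pair may only reveal a derivative. We show instead that the residual can rise from zero to nearly its maximum over a short distance only if $\pi$ has enough mass nearby. Appendix A.1 gives the details.

The next result turns stability into convergence outside the RKHS.

**Theorem 2 (Rough integrands).** *Consider any of the three cases of Theorem 1.*

*(i) In case (a), $\pi_n(f)\to\pi(f)$ for every continuous $f$ vanishing at infinity. In case (b), this holds for every bounded continuous $f$.*

*(ii) Let $Y=\operatorname{supp}\pi$ in case (b), and $Y=\mathcal X$ otherwise. Suppose $\mathcal N(Y,\epsilon)\le C_0\epsilon^{-a}$ for some $a>0$ and all $\epsilon\in(0,1]$. Then, for $0<\beta<\nu+a/2$,*
$$|\pi(f)-\pi_n(f)|\le C\,\ell_n\,n^{-\beta/a}\,\|f\|_{C^\beta},$$
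*where $C$ now also depends on $C_0,a,\beta$.*

*(iii) In case (b), if $\pi$ has a bounded, compactly supported density, then $\sum_iw_i^2=O(1/n)$.*

The exponent in (ii) is optimal whenever $\pi$ is a probability measure with $\pi(B(x,\epsilon))\lesssim\epsilon^a$. This follows from the classical bump argument. For $\epsilon=cn^{-1/a}$, the $\epsilon$-balls around any $n$ nodes carry at most half the mass. A nonnegative function of bounded $C^\beta$ norm can vanish at the nodes and equal $\epsilon^\beta$ outside these balls.

Thus, in case (b), WKH attains the optimal deterministic rate without being given $\beta$ or $a$. Choosing too smooth a kernel affects only the constant. Part (iii) shows that independent noise in the evaluations contributes variance $O(1/n)$, as it does for equal weights.

### 4.1 Realizability

For Matérn kernels, the realizability assumption of Khanna et al. (2019) takes the following form.

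**Assumption 3 (Realizability).** The target $\pi$ is supported on at most $r$ points.

**Theorem 3.** *In case (b) of Theorem 1, under Assumption 3, for every $\beta>0$,*
$$|\pi(f)-\pi_n(f)|\le Ce^{-cn/r}\|f\|_{C^\beta}.$$
*The constants depend only on $\nu,d,\gamma,\beta$.*

Taking $f$ to be a bump around one atom shows that WKH recovers the mass of that atom at a geometric rate, even if it never selects the atom itself. The distance to the other atoms enters only through the norm of the bump. Theorems 2 and 3 are proved in Appendix A.2.

## 5 Limits of Stability

Both the kernel and the selection rule matter in Theorem 1.

**Theorem 4.** *Let Assumption 2 hold.*

*(i) For every bounded continuous kernel, WKH satisfies $\Lambda_n\le(1+1/\gamma)^n-1$.*

*(ii) For every $n\ge2$ and every Matérn kernel with $\nu\ge1$ on $\mathbb R^{n-1}$, there are a finite $\mathcal X$ and a two-atom probability measure for which WKH with $\gamma=1$ has $\Lambda_n\ge2^{n-4}$.*

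*(iii) For every Matérn kernel with $\nu\ge1$ on $\mathbb R^2$, the signed rule with $\gamma=1$ can have arbitrarily large $\Lambda_3$, with four candidates and a two-atom probability measure.*

*(iv) For every Matérn kernel with $\nu>1$ and every $\gamma<1$, SBQ on $\mathcal X=\mathbb R^d$ can have arbitrarily large $\Lambda_2$, even for $\pi=\delta_0$.*

The proof is in Appendix A.4. Parts (i) and (ii) determine the worst case of exact WKH over all kernels, up to a constant factor. Part (iii) shows that the threshold $\nu<1$ in Theorem 1(a) is sharp for the signed rule. It is modeled on Proposition 1 of Siegel and Xu (2022), whose second selection maximizes the signed correlation. Part (iv) uses the same tolerance that Theorem 1 allows. A tolerance is natural for SBQ, whose supremum need not be attained (Wenzel et al., 2021).

Coverage is also needed. Take the Matérn kernel on the line with $\frac12<\nu<1$, $\mathcal X=\{0,\epsilon\}$ and $\pi=\delta_1$. After two steps, the weight at $0$ is
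$$\frac{\Phi(1)-\Phi(\epsilon)\Phi(1-\epsilon)}{1-\Phi(\epsilon)^2},$$
which has size $\epsilon^{1-2\nu}$. Hence Theorem 1 does not automatically extend to the distributed algorithm of Khanna et al. (2019), where each machine searches only part of the domain.

## 6 Conclusion

For Matérn kernels on $\mathbb R^d$, WKH produces bounded weights without constraints or regularization, and its output converges to the target as a measure. Our constants are not explicit and depend on the dimension. We do not know whether the logarithm in Theorem 1(c) is necessary. Stability also remains open for rule (3) on arbitrary candidate sets in fixed dimension when $\nu\ge1$, for SBQ when $\nu\le1$, and for the Gaussian kernel.

## A Appendix

We repeatedly use the following consequence of (4): distinct nodes satisfy $|x_i-x_j|\ge\min(\rho_i,\rho_j)$. Lemmas 5–7 are stated and proved in Section A.3.

### A.1 Proof of Theorem 1

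By Lemma 5 with $A=\mathbb R^d$, the bounds on $\Lambda_n$ follow from (5). If $g_n=0$, Lemma 5 gives every claim directly, so assume $g_n>0$.

By (1) and (3), $|u_{i-1}(x_i)|\ge\gamma g_{i-1}$. This also holds for the signed rule when $\pi\ge0$, since then $\sup_{\mathcal X}u_{i-1}\ge\pi(u_{i-1})$. Hence (2) gives
$$g_{i-1}-g_i\ge\gamma^2g_{i-1}^2/P_{i-1}(x_i)^2.$$
Divide by $g_{i-1}g_i\le g_{i-1}^2$ and sum. Since $k$ is bounded,
$$\frac1{g_n}\ge\gamma^2\sum_{i=1}^nP_{i-1}(x_i)^{-2}\ge cn.\tag{6}$$

**Case (a).** For $0<\nu<1$, the space $H^s(\mathbb R^d)$ embeds in $C^\nu$. Therefore $P_{i-1}(x_i)\lesssim\rho_i^\nu$, and (6) gives (5).

**Case (b).** Let $I=\{i\le n:x_i\in A^1\}$. Take $L$ from Lemma 7, and then $J\subset I$ from Lemma 6. Since $g_n\le g_{j-1}$ and the balls indexed by $J$ are disjoint,
$$g_n\sum_{i\in I}\rho_i^{-2\nu}\lesssim\sum_{j\in J}g_{j-1}\rho_j^{-2\nu}\lesssim\sum_{j\in J}|\pi|\big(B(x_j,L\rho_j)\big)\le|\pi|(A^{L+1}).$$
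Lemma 5 now gives the local bound. Taking $A=\mathbb R^d$ gives (5).

**Case (c).** Let $|\cdot|_{s,B}$ be the Sobolev–Slobodeckij seminorm of order $s$ on a ball $B$ of radius $R$. The Bramble–Hilbert lemma in integer or fractional order (Dupont and Scott, 1980), with Sobolev embedding and scaling, gives
$$\inf_{\deg p<s}\ \sup_B|f-p|\lesssim R^\nu|f|_{s,B}.\tag{7}$$
For disjoint balls $B_j$, the integral defining the seminorm gives $\sum_j|f|_{s,B_j}^2\lesssim\|f\|_k^2$.

If $B$ has its center in $\mathcal X$ and $R\le1$, convexity shows that $B\cap\mathcal X$ contains a ball of radius $cR$. Hence, for polynomials of degree less than $s$,
$$\sup_B|\nabla p|\le C_{\mathcal X}R^{-1}\sup_{B\cap\mathcal X}|p|.$$
Set $L=\max(2,2C_{\mathcal X}/\gamma)$ and $B_i=B(x_i,L\rho_i)$. By (6), the indices with $L\rho_i>1$ contribute at most $L^{2\nu}n\lesssim1/g_n$ to $D_n$.

Now let $L\rho_i\le1$ and $M=\sup_{\mathcal X}|u_{i-1}|$. The function $u_{i-1}$ vanishes at a node at distance $\rho_i$ from $x_i$. If $\deg p<s$ and $\epsilon=\sup_{B_i}|u_{i-1}-p|$, it follows that
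$$\gamma M\le2\epsilon+C_{\mathcal X}(M+\epsilon)/L,$$
so $\epsilon\ge\gamma M/5$. By (7) and $M\ge g_{i-1}$,
$$g_{i-1}^2\rho_i^{-2\nu}\lesssim|u_{i-1}|_{s,B_i}^2.\tag{8}$$

We sum (8) by the Rademacher–Menshov argument. Fix $t\in2^{\mathbb Z}$. The indices $i\le n$ with $t/2<g_{i-1}\le t$, if there are any, form an interval $\{b-m+1,\dots,b\}$. Put
$$h_1=u_{b-1},\qquad h_l=u_{b-l}-u_{b-l+1}\quad(2\le l\le m).$$
These functions are orthogonal and satisfy $\sum_l\|h_l\|_k^2=g_{b-m}\le t$. For $i$ in the interval, $u_{i-1}$ is an initial partial sum of them.

For a dyadic interval $Q\subset\{1,\dots,m\}$, let $h_Q=\sum_{l\in Q}h_l$. Put $\ell=1+\log_2n$. Each initial segment is a disjoint union of at most $\ell$ such intervals, and each index lies in at most $\ell$ of them.

Let $I$ consist of the indices in $\{b-m+1,\dots,b\}$ with $L\rho_i\le1$, and take $J\subset I$ from Lemma 6. By (8) and Cauchy–Schwarz,
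$$t^2\sum_{i\in I}\rho_i^{-2\nu}\lesssim\sum_{j\in J}|u_{j-1}|_{s,B_j}^2\le\ell\sum_Q\sum_{j\in J}|h_Q|_{s,B_j}^2\lesssim\ell\sum_Q\|h_Q\|_k^2\le\ell^2t.$$
Summing $\ell^2/t$ over dyadic $t\ge g_n$ proves (5). ∎

### A.2 Proofs of Theorems 2 and 3

**Theorem 2(i).** By (6), $g_n\to0$, so convergence holds on the RKHS. The RKHS is uniformly dense in the continuous functions vanishing at infinity, and $\Lambda_n$ is bounded. This proves convergence on that class.

In case (b), the local bound gives $\sup_n|\pi_n|(\{|x|>R\})\to0$ as $R\to\infty$. A cutoff then extends convergence to all bounded continuous functions.

**A common estimate.** Let $\|f\|_{C^\beta}\le1$. Its Littlewood–Paley decomposition $f=\sum_{j\ge0}f_j$ converges uniformly and satisfies $\|\partial^\alpha f_j\|_\infty\le C_\alpha2^{j(|\alpha|-\beta)}$.

Put $E=\operatorname{supp}\pi\cup\{x_1,\dots,x_n\}$. Choose smooth functions $\chi_j$ equal to one on $E$, supported within distance $2^{-j}$ of $E$, with $\|\partial^\alpha\chi_j\|_\infty\le C_\alpha2^{j|\alpha|}$. The support of $\chi_j$ has volume $\lesssim2^{-jd}\mathcal N(E,2^{-j})$. The product rule and interpolation between integer orders give
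$$\|\chi_jf_j\|_k\lesssim2^{j(\nu-\beta)}\mathcal N(E,2^{-j})^{1/2}.$$
The measure $\pi-\pi_n$ has the same integral on $f_j$ and $\chi_jf_j$. Bounding this integral either by total variation or by (1), we obtain
$$|\pi(f)-\pi_n(f)|\lesssim\sum_{j\ge0}2^{-j\beta}\min\Big\{\ell_n,\ 2^{j\nu}\big(g_n\,\mathcal N(E,2^{-j})\big)^{1/2}\Big\}.\tag{9}$$

In case (b), Lemma 7 places $x_i$ within $L\rho_i$ of $\operatorname{supp}\pi$. Nodes with $\rho_i>2^{-j-1}$ are $2^{-j-1}$-separated, so a volume comparison gives
$$\#\{i:2^{-j-1}<\rho_i\le2^{-j}\}\le C_1\,\mathcal N(\operatorname{supp}\pi,2^{-j}),\tag{10}$$
where we may take $C_1\ge1$.

**Theorem 2(ii).** We first check that $\mathcal N(E,\epsilon)\le C_2\epsilon^{-a}$ for $\epsilon\le1$. In cases (a) and (c), this holds because $E\subset\mathcal X$. In case (b), (10) leaves $O(\epsilon^{-a})$ nodes with $\rho_i>\epsilon$, and all other nodes lie within $L\epsilon$ of $\operatorname{supp}\pi$.

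At most $\mathcal N(E,\epsilon)$ nodes have $\rho_i>2\epsilon$. For $n\ge2C_2$, taking $\epsilon=(2C_2/n)^{1/a}$ therefore gives $D_n\ge cn^{1+2\nu/a}$. For smaller $n$, the same bound follows from $D_n\ge n$. By (5), $g_n\lesssim\ell_n^2n^{-1-2\nu/a}$. The right side of (9) is then at most a constant times
$$\ell_n\sum_{j\ge0}2^{-j\beta}\min\big\{1,(2^jn^{-1/a})^{\nu+a/2}\big\}\lesssim\ell_nn^{-\beta/a}.$$

**Theorem 2(iii).** Since $\pi$ has a density, $g_n>0$. Lemma 7 and the density bound give $\rho_i\ge q:=c\,g_n^{1/(2s)}$ for all $i\le n$.

Take $\varphi$ as in the proof of Lemma 5, and put $F=\sum_iw_i\varphi((\cdot-x_i)/q)$ and $W^2=\sum_iw_i^2$. The bumps are disjoint, so
$$\pi_n(F)=W^2,\qquad|\pi(F)|\le\|F\|_{L^2(|\pi|)}\lesssim q^{d/2}W,\qquad\|F\|_k\lesssim q^{-\nu}W.$$
By (1), $W\lesssim q^{d/2}+\sqrt{g_n}\,q^{-\nu}\lesssim g_n^{d/(4s)}$. The proof of (ii) with $a=d$ gives $g_n\lesssim n^{-2s/d}$, so $W^2\lesssim1/n$. ∎

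**Theorem 3.** By inclusion of Hölder spaces, we may assume $\beta<\nu$. For $n<r$, the claim follows from Theorem 1.

For $n\ge r$, let $m=\lfloor n/(2C_1r)\rfloor$. By (10), at most $n/2$ nodes have $\rho_i>2^{-m}$. Hence $D_n\ge\frac n22^{2\nu m}$, and (5) gives $ng_n\lesssim2^{-2\nu m}$. Since $E$ has at most $2n$ points, (9) yields
$$|\pi(f)-\pi_n(f)|\lesssim\sum_{j\ge0}2^{-j\beta}\min\{1,2^{(j-m)\nu}\}\lesssim2^{-m\beta}\lesssim e^{-cn/r}.\qquad∎$$

### A.3 Auxiliary Lemmas

The first two lemmas hold for any sequence of distinct nodes.

**Lemma 5.** *Under Assumption 1, for every $A\subset\mathbb R^d$,*
$$\sum_{x_i\in A}|w_i|\le|\pi|(A^1)+C\Big(g_n\sum_{x_i\in A^1}\rho_i^{-2\nu}\Big)^{1/2}.$$

*Proof.* Let $q_i=\min\{1,\min_{j\ne i}|x_i-x_j|\}$, where $j$ ranges over all $n$ nodes. Fix $\varphi\in C_c^\infty(B(0,\frac12))$ with $0\le\varphi\le1$ and $\varphi(0)=1$, and put
$$F=\sum_{x_i\in A}\operatorname{sign}(w_i)\,\varphi\big((\cdot-x_i)/q_i\big).$$
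The bumps have disjoint supports in $A^1$, and each vanishes at all other nodes. By (1),
$$\sum_{x_i\in A}|w_i|=\pi_n(F)\le|\pi|(A^1)+\sqrt{g_n}\,\|F\|_k.$$

Let $F_j$ collect the $n_j$ bumps with $2^{-j-1}<q_i\le2^{-j}$. Disjointness gives $\|F_j\|_{H^\sigma}^2\lesssim n_j2^{j(2\sigma-d)}$ for integer $\sigma\ge0$. Interpolation extends this to real $\sigma\ge0$. For $j\le l$,
$$|\langle F_j,F_l\rangle_{H^s}|\le\|F_j\|_{H^{2s}}\|F_l\|_{L^2}\lesssim2^{-(l-j)s}\,(n_j4^{j\nu})^{1/2}(n_l4^{l\nu})^{1/2}.$$
Summing over $j$ and $l$ gives $\|F\|_k^2\lesssim\sum_jn_j4^{j\nu}\le\sum_{x_i\in A}q_i^{-2\nu}$.

It remains to pass from $q_i$ to $\rho_i$. If $q_i<\rho_i$, then a nearest neighbor $x_j$ of $x_i$ has $j>i$, lies in $A^1$, and satisfies $\rho_j\le q_i$. Points that share the nearest neighbor $x_j$ subtend angles of at least $60^\circ$ at $x_j$, so their number is bounded in terms of $d$. Thus $\sum_{x_i\in A}q_i^{-2\nu}\lesssim\sum_{x_j\in A^1}\rho_j^{-2\nu}$. ∎

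**Lemma 6.** *Let $L\ge1$ and $I\subset\{1,\dots,n\}$. There is $J\subset I$ such that the balls $B(x_j,L\rho_j)$, $j\in J$, are disjoint and*
$$\sum_{i\in I}\rho_i^{-2\nu}\le C_{L,\nu,d}\sum_{j\in J}\rho_j^{-2\nu}.$$

*Proof.* Examine the balls in order of increasing radius, and keep each one that misses those already kept. Every $i\in I$ can then be assigned to some $j\in J$ with $\rho_j\le\rho_i$ and $|x_i-x_j|\le2L\rho_i$.

Fix $j$ and $m\ge0$. The nodes assigned to $j$ with $2^m\rho_j\le\rho_i<2^{m+1}\rho_j$ are $2^m\rho_j$-separated and lie within $4L2^m\rho_j$ of $x_j$. There are at most $(8L+1)^d$ of them, and each contributes at most $4^{-m\nu}\rho_j^{-2\nu}$. Sum over $m$ and $j$. ∎

The last lemma adapts the Caccioppoli inequality of elliptic regularity theory. The unknown weights drop out because the test functions are multiples of the residual, which vanishes at the nodes.

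**Lemma 7.** *In case (b), there is $L=L(\nu,d,\gamma)\ge2$ such that every node satisfies*
$$(L\rho_i)^{2\nu}\,|\pi|\big(B(x_i,L\rho_i)\big)>\|u_{i-1}\|_\infty\ge g_{i-1}.$$

*Proof.* Write $u=u_{i-1}$, $M=\|u\|_\infty>0$ and $R=L\rho_i$. Suppose that
$$R^{2\nu}|\pi|(B(x_i,R))\le M.\tag{11}$$
We derive a contradiction for large $L$. All constants below depend only on $\nu$ and $d$, and in particular not on $R$.

Put $U(z)=u(x_i+Rz)$ and $m(\xi)=(1+R^2+|\xi|^2)^{1/2}$. Define
$$\mathcal E(F,G)=\int(R^2+|\xi|^2)^s\hat F\,\overline{\hat G}\,d\xi,\qquad N_\sigma(F)=\|m^\sigma\hat F\|_{L^2}.$$
Under this change of variables, $\langle\cdot,\cdot\rangle_k$ becomes $c_{\nu,d}R^{-2\nu}\mathcal E$.

Let $\tau_j=1-2^{-j-1}$ for $j\ge0$. Choose smooth cutoffs $0\le\eta_j\le1$, equal to one on $B(0,\tau_j)$ and supported in $B(0,(\tau_j+\tau_{j+1})/2)$, with $\|\partial^\alpha\eta_j\|_\infty\le C_\alpha2^{j|\alpha|}$. Set $V_j=\eta_jU$, so that $N_0(V_j)\lesssim M$. Since $V_j=\eta_jV_{j+1}$,
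$$\mathcal E(V_j,V_j)=\mathcal E(U,\eta_j^2U)-\mathcal E\big((1-\eta_{j+1})U,\eta_jV_j\big)+\big[\mathcal E(\eta_jV_{j+1},V_j)-\mathcal E(V_{j+1},\eta_jV_j)\big].\tag{12}$$
We bound the three terms in turn.

*First term.* In the original variables, $\eta_j^2U$ vanishes at $x_1,\dots,x_{i-1}$, is bounded by $M$, and is supported in $B(x_i,R)$. By (1) and (11),
$$|\mathcal E(U,\eta_j^2U)|\lesssim R^{2\nu}M\,|\pi|(B(x_i,R))\le M^2.$$

*Second term.* If $F,G\in H^s$ have supports at positive distance, then
$$|\mathcal E(F,G)|\lesssim\iint|F(z)||G(z')|\,|z-z'|^{-d-2s}\,dz\,dz'.\tag{13}$$
For integer $s$, the left side is zero. For other $s$, substitute $\lambda=R^2+|\xi|^2$ in
$$\lambda^s=\frac1{\Gamma(-s)}\int_0^\infty\Big(e^{-t\lambda}-\sum_{0\le l<s}\frac{(-t\lambda)^l}{l!}\Big)t^{-1-s}\,dt.$$
The integrand has constant sign, so Fubini's theorem applies. The polynomial terms represent differential operators and contribute zero. The exponential term represents convolution with $e^{-tR^2}$ times the heat kernel. Its integral against $t^{-1-s}dt$ is at most $C|z-z'|^{-d-2s}$, which proves (13).

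In (12), the two supports are at distance at least $2^{-j-3}$. The second term is therefore at most $C4^{js}M^2$ in absolute value.

*Third term.* We have $2s>1$ and $m(\xi)\le(1+|\xi-\zeta|)m(\zeta)$. The mean value theorem gives
$$\begin{aligned}\big|(R^2+|\xi|^2)^s-(R^2+|\zeta|^2)^s\big|&\le2s|\xi-\zeta|\max\{m(\xi),m(\zeta)\}^{2s-1}\\&\le2s(1+|\xi-\zeta|)^{2s+1}m(\xi)^sm(\zeta)^{s-1/2}.\end{aligned}$$
Up to a constant, the bracket in (12) is the integral of this difference of symbols against $\hat\eta_j(\xi-\zeta)\hat V_{j+1}(\zeta)\overline{\hat V_j(\xi)}$. The derivative bounds on $\eta_j$ give $\int(1+|\xi|)^{2s+1}|\hat\eta_j|\,d\xi\le C^{j+1}$. By Young's inequality, the bracket is at most
$$C^{j+1}N_s(V_j)\,N_{s-1/2}(V_{j+1})$$
in absolute value.

*Iteration.* Put $\theta=1-1/(2s)\in(0,1)$. Hölder's inequality gives $N_{s-1/2}\le N_s^\theta N_0^{1-\theta}$. Also $N_s(V_j)^2\lesssim\mathcal E(V_j,V_j)+M^2$. Combining the three bounds,
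$$N_s(V_j)^2\le C^{j+1}\big(M^2+N_s(V_j)N_s(V_{j+1})^\theta M^{1-\theta}\big).$$
After enlarging $C$, the numbers $a_j=1+N_s(V_j)/M$ therefore satisfy $a_j\le C^{j+1}a_{j+1}^\theta$.

Young's inequality also gives $N_s(V_j)\le C^{j+1}N_s(U)$, and $N_s(U)$ is finite. Hence $\theta^j\log a_j\to0$. Iterating the recursion,
$$\log a_0\le\log C\sum_{j\ge0}(j+1)\theta^j,\qquad\text{so}\qquad N_s(V_0)\lesssim M.$$

*Conclusion.* By (3), $|V_0(0)|\ge\gamma M$.

If $\rho_i<1$, then $V_0$ vanishes at a point of norm $1/L$. Since $\|V_0\|_{H^s}\le N_s(V_0)$, the embedding of $H^s$ in $C^{\min(\nu,1/2)}$ gives $\gamma M\lesssim L^{-\min(\nu,1/2)}M$.

If $\rho_i=1$, then $R=L$. Fourier inversion and Cauchy–Schwarz give
$$\gamma M\lesssim N_s(V_0)\Big(\int m^{-2s}\,d\xi\Big)^{1/2}\lesssim L^{-\nu}M.$$
Both conclusions are false once $L$ is large enough. ∎

### A.4 Proof of Theorem 4

**(i)** Fix $0\le j<n$ and let $M_j=\sup_{\mathcal X}|u_j|$. Since $u_j$ vanishes at the first $j$ nodes, the weights at iteration $n$ satisfy
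$$\sum_{i>j}w_iu_j(x_i)=\langle u_j,\mu_\pi-u_n\rangle_k=g_j-g_n\in[0,M_j].$$
By (3), $\gamma|w_{j+1}|\le1+\sum_{i>j+1}|w_i|$. Thus $T_j=1+\sum_{i>j}|w_i|$ satisfies $T_j\le(1+1/\gamma)T_{j+1}$, with $T_n=1$ and $T_0=1+\Lambda_n$.

**A reduction for (ii) and (iii).** We use a flat limit of the kernel (cf. Driscoll and Fornberg, 2002). Let $Z\subset\mathbb R^d$ be finite and contain $0$ and $y$. Suppose $0$ is the unique point of $Z$ nearest to $y/3$. Take
$$\mathcal X=hZ,\qquad\pi=\tfrac23\delta_0+\tfrac13\delta_{hy}.$$
Put $\kappa=1-\Phi(h)$. For $\nu\ge1$, the expansion of $K_\nu$ at zero gives $\Phi(ht)=1-\kappa t^2+o(\kappa)$ for each fixed $t\ge0$, as $h\to0$. Hence
$$\mu_\pi(hz)=1-\kappa\big(|z-y/3|^2+\tfrac29|y|^2\big)+o(\kappa),$$
and for small $h$ the first node is $0$ under either rule.

After projecting out $k(\cdot,0)$, the inner products of the features are
$$k(hz,hz')-k(hz,0)k(0,hz')=2\kappa\langle z,z'\rangle+o(\kappa).$$
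The residual is one third of the projected feature of $hy$.

Now suppose that Euclidean orthogonal matching pursuit for $y$ over $Z$, with the corresponding rule, selects linearly independent vectors $v_1,\dots,v_m$ by strict maxima, with final coefficients $c_i$. By continuity, for small $h$ herding next selects $hv_1,\dots,hv_m$, and their weights tend to $c_i/3$.

**(ii)** The construction follows Wilkinson's example of growth in Gaussian elimination. Let $d=n-1$ and $Z=\{0,y,v_1,\dots,v_d\}$, where
$$y=\sum_{j=1}^d\eta^je_j,\qquad v_i=(1+\epsilon)\eta^ie_i-\sum_{j<i}\eta^je_j.$$
Once $v_1,\dots,v_{j-1}$ have been chosen, the residual is $\sum_{l\ge j}\eta^le_l$. After division by $\eta^{2j}$, its inner products are $1+\epsilon$ with $v_j$, $-1+O(\eta^2)$ with each later $v_i$, and $1+O(\eta^2)$ with $y$. The remaining inner products vanish.

For fixed $\epsilon>0$ and small $\eta$, the vector $v_j$ is therefore the strict maximizer. Every nonzero $z\in Z$ also satisfies $|z|^2>\frac23\langle z,y\rangle$, which is the required condition on $y/3$.

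The final coefficients solve $(1+\epsilon)c_j=1+\sum_{i>j}c_i$, so
$$\sum_jc_j=\Big(1+\frac1{1+\epsilon}\Big)^d-1.$$
Since $(2^d-1)/3>2^{d-3}$, choosing $\epsilon$, then $\eta$, then $h$ small gives $\Lambda_n\ge2^{n-4}$.

**(iii)** Take $Z=\{0,y,v_1,v_2\}$ with $y=(1,\frac12)$, $v_1=(2,0)$ and $v_2=(-T,1)$, where $T>1$. The point nearest to $y/3$ is $0$.

The correlations of $y$ with $v_1,y,v_2$ are $2$, $\frac54$ and $\frac12-T$, so the signed rule selects $v_1$. The residual $(0,\frac12)$ then selects $v_2$. Finally,
$$y=\big(\tfrac12+\tfrac T4\big)v_1+\tfrac12v_2,$$
and $T$ is arbitrary.

**(iv)** For $\nu>1$, $\Phi$ is twice continuously differentiable, with $\Phi'(0)=0$ and $\lambda:=-\Phi''(0)>0$. For small $t>0$, the choice $x_1=te_1$ is admissible because $\Phi(t)\ge\gamma$. It gives $g_1=1-\Phi(t)^2$.

For $x_2=(t+\epsilon)e_1$, as $\epsilon\downarrow0$,
$$u_1(x_2)=\Phi(t+\epsilon)-\Phi(t)\Phi(\epsilon)\sim\epsilon\Phi'(t),\qquad P_1(x_2)^2=1-\Phi(\epsilon)^2\sim\lambda\epsilon^2.$$
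The squared SBQ score of $x_2$ thus tends to $\Phi'(t)^2/\lambda$. By (2), no squared score exceeds $g_1$, and $\Phi'(t)^2/(\lambda g_1)\to1$ as $t\to0$.

Fix $t$ so that this ratio exceeds $\gamma^2$. Then $x_2$ is admissible for all small $\epsilon$. Its weight $u_1(x_2)/P_1(x_2)^2\sim\Phi'(t)/(\lambda\epsilon)$ is unbounded. ∎
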